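\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MA}{\bm{A}}
\newcommand{\MB}{\bm{B}}
\newcommand{\MI}{\bm{I}}
\newcommand{\MJ}{\bm{J}}
\newcommand{\MM}{\bm{M}}
\newcommand{\MO}{\bm{O}}
\newcommand{\MP}{\bm{P}}
\newcommand{\MT}{\bm{T}}
\newcommand{\MW}{\bm{W}}
\newcommand{\Vo}{\bm{o}}
\newcommand{\Vv}{\bm{v}}
\newcommand{\Vw}{\bm{w}}
\newcommand{\Vx}{\bm{x}}
\newcommand{\Vy}{\bm{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}

\title{Analyzing Approximate Preconditioning in Face\\ Through a Change of Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
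This note gives a short proof of the sharp condition number bound of Kru\v{z}\'ik and Hor\'ak for approximate preconditioning in face.
The Hessian is compared with the matrix obtained by changing the sign of its off-diagonal blocks.
One matrix identity and one Rayleigh quotient estimate then locate both ends of the spectrum of the preconditioned operator.
No Schur complement and no inequality of Kantorovich or Wielandt type is used.
The same identity determines all cases of equality and shows that the bound is attained for the discrete Laplacian without computing an eigenvector.

\section{Introduction}
This note concerns the preconditioning of box-constrained quadratic programming (QP) problems
\begin{equation*}
  \min_{\Vx} \frac{1}{2}\Vx^{T}\MA\Vx-\Vx^{T}\bm{b}\quad\text{s.t.}\quad \bm{l}\le\Vx\le\bm{u},
\end{equation*}
whose Hessian $\MA\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD).
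We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $\MA$, and $\kappa=\lambda_{\max}/\lambda_{\min}$ for its condition number.

MPGP-type algorithms \cite{Dostal} solve such problems by taking conjugate gradient steps in the variables that currently lie strictly between their bounds.
A preconditioner built for these variables goes out of date whenever one of them reaches a bound or another variable is released.
Kru\v{z}\'ik and Hor\'ak \cite{KH} study a cheaper alternative, built once for all the variables.
Their main theorem states that, when it is built from the exact inverse of $\MA$, the preconditioned operator has effective condition number at most $(\kappa+1)^2/(4\kappa)$, and that this bound is sharp.
They give two proofs, resting on the Wielandt and the Kantorovich inequality, respectively.

Our goal is a proof that needs neither inequality and is simpler than passing through the known proofs of them.
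It starts from the form $(2+\kappa+\kappa^{-1})/4$ of the constant.
We show that the eigenvalues in question themselves have the form $(2+\mu+\mu^{-1})/4$, where $\mu$ is a ratio of two Rayleigh quotients of $\MA$.

Section~\ref{sec:approx} defines the preconditioned operator.
In Section~\ref{sec:cond}, we prove the bound and then its sharpness.
Earlier proofs and the origins of our ingredients are discussed in Section~\ref{sec:related}, once the notation is available.

\section{Approximate Preconditioning in Face}
\label{sec:approx}
At a feasible point, the \emph{active set} $\cA$ collects the indices of the variables at a bound, and the \emph{free set} $\cF$ collects the rest.
For us, these are an arbitrary partition of $\{1,\dots,n\}$ with $\cF\neq\emptyset$.
We order the free indices first and partition all vectors and matrices accordingly.
If $\cA$ is empty, the corresponding blocks are absent.

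Preconditioning in face \cite{OLeary,Dostal} applies an approximate inverse of $\MA_{\cF\cF}$ to the free components of the gradient.
The approximate variant applies an \emph{inner preconditioner} for the whole of $\MA$, with the active components set to zero before and after.
As in the theorem of \cite{KH}, we take the inner preconditioner to be $\MA^{-1}$.
The preconditioner action, denoted by $\MM^{-1}$ although it may be singular, is then
\begin{equation*}
  \MM^{-1}=\MP_{\cF}\MA^{-1}\MP_{\cF},\qquad
  \MP_{\cF}=\begin{pmatrix}\MI&\MO\\ \MO&\MO\end{pmatrix}.
\end{equation*}
Block multiplication gives
\begin{equation*}
  \MM^{-1}\MA=\begin{pmatrix}\MT_{\cF}&(\MA^{-1})_{\cF\cF}\MA_{\cF\cA}\\ \MO&\MO\end{pmatrix},
  \qquad\text{where}\quad \MT_{\cF}=(\MA^{-1})_{\cF\cF}\MA_{\cF\cF}.
\end{equation*}
Thus the spectrum of $\MM^{-1}\MA$ consists of the eigenvalues of $\MT_{\cF}$ and $|\cA|$ zeros.
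The \emph{effective condition number} $\keff(\MM^{-1}\MA)$ is the ratio of the largest to the smallest non-zero eigenvalue.

\section{Conditioning of the Preconditioned Operator}
\label{sec:cond}
The following is the bound of \cite[Theorems 5.6 and 5.8]{KH}.

\begin{theorem}[Condition number bound]
  \label{theo:main}
  For every SPD matrix $\MA$ and every non-empty free set, the eigenvalues of $\MT_{\cF}$ are real and lie in $\left[1,(\kappa+1)^2/(4\kappa)\right]$. In particular,
  \begin{equation}
    \label{eq:bound}
    \keff\left(\MM^{-1}\MA\right)\le\frac{(\kappa+1)^2}{4\kappa}.
  \end{equation}
\end{theorem}
\begin{proof}
  Let
  \begin{equation*}
    \MJ=\begin{pmatrix}\MI&\MO\\ \MO&-\MI\end{pmatrix},\qquad \MB=\MJ\MA\MJ,\qquad \MW=\MA^{-1}\MB.
  \end{equation*}
  Conjugation by $\MJ$ changes the sign of the off-diagonal blocks, and $\MB^{-1}=\MJ\MA^{-1}\MJ$.
  Hence $(\MA^{-1}+\MB^{-1})/2$ and $(\MA+\MB)/2$ are the block diagonal parts of $\MA^{-1}$ and $\MA$.
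  Their product is
  \begin{equation}
    \label{eq:identity}
    \begin{pmatrix}\MT_{\cF}&\MO\\ \MO&\ast\end{pmatrix}
    =\frac{(\MA^{-1}+\MB^{-1})(\MA+\MB)}{4}
    =\frac{2\MI+\MW+\MW^{-1}}{4}.
  \end{equation}
  Since $\MA$ is SPD and $\MB$ is symmetric, $\MW$ has a real basis of eigenvectors.
  So every eigenvalue of $\MT_{\cF}$ equals $(2+\mu+\mu^{-1})/4$ for some $\mu$ with $\MB\Vv=\mu\MA\Vv$, $\Vv\neq\Vo$.
  The vectors $\MJ\Vv$ and $\Vv$ have the same Euclidean length, and therefore
  \begin{equation}
    \label{eq:rayleigh}
    \mu=\frac{(\MJ\Vv)^{T}\MA(\MJ\Vv)}{\Vv^{T}\MA\Vv}\in\left[\kappa^{-1},\kappa\right].
  \end{equation}
  On this interval, $2\le\mu+\mu^{-1}\le\kappa+\kappa^{-1}$, which gives both bounds.
\end{proof}

The intermediate estimate $\keff(\MM^{-1}\MA)\le1/(1-\gamma^2)$ of \cite{KH} can also be read from \eqref{eq:rayleigh}.
Here $\gamma<1$ is the largest cosine, in the $\MA$-inner product, between a vector supported on $\cF$ and one supported on $\cA$.
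Split $\Vv=\Vw_1+\Vw_2$ into two such vectors, so that $\MJ\Vv=\Vw_1-\Vw_2$, and put
\begin{equation*}
  s=\frac{2\Vw_1^{T}\MA\Vw_2}{\Vw_1^{T}\MA\Vw_1+\Vw_2^{T}\MA\Vw_2}\in[-\gamma,\gamma].
\end{equation*}
Then $\mu=(1-s)/(1+s)$, and the eigenvalue $(2+\mu+\mu^{-1})/4$ equals $1/(1-s^2)$.

\subsection{Sharpness of the Bound}
For $\kappa=1$, both sides of \eqref{eq:bound} equal $1$.
Otherwise, equality requires both endpoints of the interval in Theorem~\ref{theo:main} to be eigenvalues, and \eqref{eq:identity} tells us when they are.
We keep the notation of the proof above.

\begin{theorem}[Cases of equality]
  \label{theo:equality}
  Let $\kappa>1$.
  \begin{enumerate}
    \item[(a)] The number $(\kappa+1)^2/(4\kappa)$ is an eigenvalue of $\MT_{\cF}$ if and only if some $\Vv\neq\Vo$ satisfies
      \begin{equation}
        \label{eq:flip}
        \MA\Vv=\lambda_{\min}\Vv\quad\text{and}\quad\MA\MJ\Vv=\lambda_{\max}\MJ\Vv.
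      \end{equation}
    \item[(b)] We have $\MT_{\cF}\Vx=\Vx$ if and only if $\MA_{\cA\cF}\Vx=\Vo$.
  \end{enumerate}
  Consequently, \eqref{eq:bound} is an equality exactly when \eqref{eq:flip} has a non-zero solution and $\operatorname{rank}(\MA_{\cA\cF})<|\cF|$.
\end{theorem}
\begin{proof}
  (a) If this eigenvalue occurs, then \eqref{eq:rayleigh} holds with $\mu=\kappa$ or $\mu=\kappa^{-1}$.
  One of $\Vv$ and $\MJ\Vv$ must then minimize the Rayleigh quotient of $\MA$, and the other must maximize it.
  This is \eqref{eq:flip}, after interchanging the two vectors if necessary.

  Conversely, \eqref{eq:flip} gives $\MB\Vv=\lambda_{\max}\Vv$, so $\MW\Vv=\kappa\Vv$.
  By \eqref{eq:identity}, $\MT_{\cF}\Vv_{\cF}=\frac14(2+\kappa+\kappa^{-1})\Vv_{\cF}$.
  Moreover, $\Vv_{\cF}\neq\Vo$, since otherwise $\MJ\Vv=-\Vv$ and \eqref{eq:flip} would force $\kappa=1$.

  (b) Extend $\Vx$ by zeros to $\Vy\in\mathbb{R}^n$.
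  By \eqref{eq:identity}, $\MT_{\cF}\Vx=\Vx$ is equivalent to $(\MW+\MW^{-1})\Vy=2\Vy$, that is, to $(\MW-\MI)^2\Vy=\Vo$.
  As $\MW$ is diagonalizable, this means $\MW\Vy=\Vy$, or $(\MA-\MB)\Vy=\Vo$.
  The last vector has free part $\Vo$ and active part $2\MA_{\cA\cF}\Vx$.
\end{proof}

Both conditions can be checked at once for a large class of matrices.

\begin{corollary}[Attainment of the bound]
  \label{cor:sharp}
  If $\MA_{\cF\cF}=c\MI$ and $\MA_{\cA\cA}=c\MI$ for the same scalar $c$, and $|\cF|>|\cA|$, then \eqref{eq:bound} is an equality.
\end{corollary}
\begin{proof}
  We may assume $\kappa>1$.
  The matrix $\MB=2c\MI-\MA$ is similar to $\MA$, so $2c-\lambda_{\min}=\lambda_{\max}$.
  Hence $\MA\Vv=\lambda_{\min}\Vv$ implies $\MB\Vv=\lambda_{\max}\Vv$, and multiplying by $\MJ$ gives \eqref{eq:flip}.
  Finally, $\operatorname{rank}(\MA_{\cA\cF})\le|\cA|<|\cF|$.
\end{proof}

For example, let $\MA=\operatorname{tridiag}(-1,2,-1)$ have odd order $n\ge3$, and let $\cF$ be the odd indices.
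Both diagonal blocks are $2\MI$ and $|\cF|=|\cA|+1$, so the bound is attained.
This is the extremal example of \cite{KH}, where it is verified by trigonometric computations with the eigenvectors.

The bound is also attained for every prescribed $\kappa\ge1$ and every $n\ge3$. Take
\begin{equation*}
  \MA=\MI+t\left(\bm{e}_1\bm{e}_n^{T}+\bm{e}_n\bm{e}_1^{T}\right),\qquad t=\frac{\kappa-1}{\kappa+1},\qquad \cA=\{n\},
\end{equation*}
where $\bm{e}_i$ are the coordinate vectors.
The extreme eigenvalues $1\pm t$ have ratio $\kappa$, and Corollary~\ref{cor:sharp} applies with $c=1$.

\section{Related Work}
\label{sec:related}
Both proofs in \cite{KH} begin by identifying $(\MA^{-1})_{\cF\cF}$ with the inverse of a Schur complement.
The first then combines a lemma of Axelsson \cite{Axelsson} on the constant $\gamma$ with the Wielandt inequality.
The second combines a further block inversion formula with the Cauchy--Schwarz and Kantorovich inequalities.
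It also gives a sufficient condition for the upper eigenvalue bound to be attained.

As a statement about matrices, Theorem~\ref{theo:main} is older.
It is equivalent to
\begin{equation*}
  (\MA_{\cF\cF})^{-1}\preceq(\MA^{-1})_{\cF\cF}\preceq\frac{(\kappa+1)^2}{4\kappa}(\MA_{\cF\cF})^{-1}
\end{equation*}
in the Loewner order, which are cases of the matrix Cauchy and Kantorovich inequalities of Marshall and Olkin \cite{MO}; see also \cite{BD}.
The simplest earlier proof known to us is the standard proof of these two inequalities.
It applies the scalar inequality $(\lambda_{\max}-t)(t-\lambda_{\min})/t\ge0$ to $\MA$, restricts the result to the free block, and completes a matrix square:
\begin{equation*}
  \lambda_{\min}\lambda_{\max}(\MA^{-1})_{\cF\cF}
  \preceq(\lambda_{\min}+\lambda_{\max})\MI-\MA_{\cF\cF}
  \preceq\frac{(\lambda_{\min}+\lambda_{\max})^2}{4}(\MA_{\cF\cF})^{-1}.
\end{equation*}
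The lower bound takes a separate argument, by a Schur complement or an orthogonal projector, and a congruence turns the two bounds into statements about $\MT_{\cF}$.
That route is already short, but it needs three matrix inequalities.
Ours needs only the scalar estimate \eqref{eq:rayleigh}, which serves for both ends of the spectrum.
The remaining step is the expansion of the product \eqref{eq:identity}, and because this is an identity, the cases of equality come with it.

The ingredients of our proof are classical.
Writing the block diagonal part as $(\MA+\MJ\MA\MJ)/2$ is the usual representation of a pinching as an average \cite{Bhatia}.
The product in \eqref{eq:identity} compares the arithmetic and harmonic means of $\MA$ and $\MB$.
Reducing such a comparison to the spectrum of $\MA^{-1}\MB$ is standard in the theory of operator means \cite{KA}, where the constant $(\kappa+1)^2/(4\kappa)$ is known to bound the ratio of these two means; see \cite{FNS}.
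At the top of the spectrum, \eqref{eq:identity} is the relation between the norms of a projection and its involution that follows from the formulas of Buckholtz \cite{Buckholtz}, here for $\MP_{\cF}$ and $\MJ$ in the $\MA$-inner product.
Condition \eqref{eq:flip} is the counterpart of the equality case of the Wielandt inequality \cite{LS}, and the sign symmetry in Corollary~\ref{cor:sharp} is familiar from matrices with Young's Property~A \cite{FS}.
Our contribution is to combine these ideas into the direct proof above, which we have not seen elsewhere.

\section{Conclusion}
The bound of Kru\v{z}\'ik and Hor\'ak follows from the fact that changing the sign of the active components preserves the length of a vector, and so changes its $\MA$-energy by a factor of at most $\kappa$.
The identity \eqref{eq:identity} converts this fact into the sharp bound.
For $\kappa>1$, the worst case occurs precisely when the sign change takes an eigenvector for $\lambda_{\min}$ to one for $\lambda_{\max}$ and the coupling block $\MA_{\cA\cF}$ has a non-trivial null space.

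\begin{thebibliography}{99}
\bibitem{Dostal}
Z.~Dost\'al, \emph{Optimal Quadratic Programming Algorithms: With Applications to Variational Inequalities}. Springer, 2009.

\bibitem{KH}
J.~Kru\v{z}\'ik and D.~Hor\'ak, ``Accelerating MPGP-type methods through preconditioning,'' arXiv:2507.00617, 2025. Theorem numbers refer to the version of May 2026.

\bibitem{OLeary}
D.~P. O'Leary, ``A generalized conjugate gradient algorithm for solving a class of quadratic programming problems,'' \emph{Linear Algebra Appl.}, vol.~34, pp.~371--399, 1980.

\bibitem{Axelsson}
O.~Axelsson, \emph{Iterative Solution Methods}. Cambridge University Press, 1996.

\bibitem{MO}
A.~W. Marshall and I.~Olkin, ``Matrix versions of the Cauchy and Kantorovich inequalities,'' \emph{Aequationes Math.}, vol.~40, pp.~89--93, 1990.

\bibitem{BD}
R.~Bhatia and C.~Davis, ``More operator versions of the Schwarz inequality,'' \emph{Commun. Math. Phys.}, vol.~215, pp.~239--244, 2000.

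\bibitem{Bhatia}
R.~Bhatia, ``Pinching, trimming, truncating, and averaging of matrices,'' \emph{Amer. Math. Monthly}, vol.~107, pp.~602--608, 2000.

\bibitem{KA}
F.~Kubo and T.~Ando, ``Means of positive linear operators,'' \emph{Math. Ann.}, vol.~246, pp.~205--224, 1980.

\bibitem{FNS}
M.~Fujii, R.~Nakamoto, and S.~Sugiyama, ``Reverses of operator inequalities on operator means,'' \emph{Nihonkai Math. J.}, vol.~17, pp.~125--133, 2006.

\bibitem{Buckholtz}
D.~Buckholtz, ``Hilbert space idempotents and involutions,'' \emph{Proc. Amer. Math. Soc.}, vol.~128, pp.~1415--1418, 2000.

\bibitem{LS}
M.~Lin and G.~Sinnamon, ``The generalized Wielandt inequality in inner product spaces,'' arXiv:1201.6294, 2012.

\bibitem{FS}
G.~E. Forsythe and E.~G. Straus, ``On best conditioned matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp.~340--345, 1955.
\end{thebibliography}

\end{document}
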